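# On the exact rate of convergence of the principal component functional depth: a rigid motion approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal component depth (PCD) of Armaut, Diel and Laloë evaluates a multivariate depth at the first $J$ Karhunen-Loève scores of a curve and penalizes the residual through a power $2\beta$. The uniform rate available for its estimator has exponent below $\beta/(1+2\beta)$ and deteriorates with $J$. We determine the uniform error up to constants by a deterministic two-sided bound. For the Mahalanobis, Euclidean, halfspace, simplicial, spatial and projection depths, under $q>2$ moments and explicit regularity conditions, we deduce the rate $n^{-(2\beta\wedge1)(\frac12\wedge(1-\frac2q))}$ and prove that it is minimax. In particular, the rate is $n^{-1/2}$ for every $J$ when $\beta\ge1/2$ and $q\ge4$. We also find the optimal exponent for a generic Wasserstein-Lipschitz depth, and limit distributions for the uniform error.

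*Key words and phrases.* Functional depth; FPCA; minimax rate; limit distribution.

## Introduction

A statistical depth orders the points of $\mathbb R^J$ from the center of a distribution outwards [15]. The sampling behaviour of the usual depths is well understood: see [5] for the simplicial depth, [9] for the spatial distribution function, [14] for the projection depth and [10] for the halfspace depth.

For functional data, convergence uniformly over the whole space is a demanding requirement [7]. It has been obtained for kernel depths by Wynne and Nagy [13] and for the spatial depth by Gnettner, Yeon and Kokoszka [8]. Another approach is to reduce the dimension by functional principal component analysis (FPCA), whose asymptotic theory goes back to [2]. Mosler and Polyakova [11] applied a multivariate depth to the leading scores. Armaut, Diel and Laloë [1] added a penalty on the residual, which gives the PCD. Their Theorem 2.7 is, to our knowledge, the only available rate for this depth. Its uniform exponent is $\frac{\beta}{1+2\beta}\wedge\frac pJ-\epsilon$, for depths that are Lipschitz in the $p$-Wasserstein distance.

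In this paper, we find the exact rate. With four moments and for six classical depths, it is $n^{-(\beta\wedge1/2)}$, and no estimator does better. Three of these depths had no rate in [1]. We also determine the best exponent under the abstract assumptions of [1], which improves that result in some ranges of the parameters and corrects it in others.

The argument views the error of FPCA as a rigid motion of the space. A small rotation moves the scores in proportion to the residual, and the residual in proportion to the scores, so each factor of the PCD absorbs the error made in the other. Conversely, every PCD is symmetric about its principal subspace, and composing two such symmetries gives a matching lower bound.

Section 1 fixes the setting and Section 2 states the results. Section 3 gives examples and a comparison with [1], and Section 4 concludes. Appendix A contains the proofs and Appendix B the definitions of the six depths.

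## 1. Preliminary: the principal component depth

Let $H$ be a separable Hilbert space of dimension greater than $J$, for instance $\mathbb L^2[0,1]$. For a law $Q$ on $H$ with finite second moment, denote by $m_Q$ its mean and by $K_Q$ its covariance operator, and put $\sigma_Q^2=\operatorname{tr}K_Q$. Let $L_Q$ be the span of $J$ leading eigenvectors of $K_Q$, and $\Pi_Q$ the orthogonal projector onto $L_Q$.

Let $D\ge0$ be a $J$-variate depth invariant under isometries, so that it is defined on any $J$-dimensional Euclidean space. Fix $\beta>0$ and set
$$w(s)=\frac1{1+s^{2\beta}},\qquad \gamma=2\beta\wedge1 .$$

**Definition 1.1** ([1]). The principal component depth of $x\in H$ is
$$F_Q(x)=\mathrm{PCD}^J(x,Q)=D\big(\Pi_Qx,\,Q\circ\Pi_Q^{-1}\big)\;w\!\left(\frac{\|(I-\Pi_Q)(x-m_Q)\|}{\sigma_Q}\right).$$

A depth that is undefined at a degenerate law is set to $0$ there.

Throughout, $X\sim P$, and we drop the index $P$. The eigenelements $(\lambda_j,e_j)$ of $K$ satisfy $\lambda_J>\lambda_{J+1}$. By translation we take $m=0$. Let $\mu$ be the law of $Y=\Pi X$. For $y\in L$ and $r\in L^\perp$,
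$$F(y+r)=d(y)W(r),\qquad d=D(\cdot,\mu),\qquad W(r)=w(\|r\|/\sigma).$$
The index $n$ refers to the empirical measure $P_n$ of an i.i.d. sample $X_1,\dots,X_n$. We study
$$\Delta_n=\|F_n-F\|_\infty=\sup_{x\in H}\big|\mathrm{PCD}^J(x,P_n)-\mathrm{PCD}^J(x,P)\big| .$$

The depth in [1] is assumed to be invariant under similarities, to vanish at infinity, and to satisfy the two conditions below. We need them only at the law $\mu$.

**(A1)** $d(y)\le M/(1+\|y\|^{2\beta})$ for all $y$.

**(A2)** For some $p\ge1$, $\|D(\cdot,\nu)-d\|_\infty\le M\,\mathcal W_p(\nu,\mu)$ for all $\nu$ in a neighbourhood of $\mu$ in the Wasserstein distance $\mathcal W_p$.

For $q>2$ we write
$$\rho=\tfrac12\wedge\big(1-\tfrac2q\big),\qquad \delta_n=n^{-\rho}.$$
Operators carry the operator norm. Expectations are outer expectations when needed, and the constants $c,C>0$ may change from line to line.

## 2. Sharp rates for the sample depth

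### 2.1. A two-sided stability bound

We align $L_Q$ with $L$ by the direct rotation of Davis and Kahan [3]. There are principal angles $\theta_j\in[0,\pi/2]$, an orthonormal basis $(u_j)$ of $L$, and orthonormal vectors $v_j\in L^\perp$ (for those $j$ with $\theta_j>0$), such that the vectors $\cos\theta_j\,u_j+\sin\theta_j\,v_j$ form a basis of $L_Q$. The largest angle $\theta$ satisfies $\sin\theta=\|\Pi_Q-\Pi\|$. Put
$$B=\sum_j\theta_j\langle\cdot,u_j\rangle v_j,\qquad \Omega=B-B^*,\qquad U=e^{\Omega},\qquad \tau=(I-\Pi_Q)m_Q .$$
The operator $U$ rotates each plane $(u_j,v_j)$ by $\theta_j$. The rigid motion $h(x)=Ux+\tau$ maps $L$ onto $m_Q+L_Q$, and we measure its size by $\kappa=\theta+\|\tau\|$.

Let $\mu_Q$ be the image of $Q$ under $\Pi U^*$, and let $d_Q=D(\cdot,\mu_Q)$. Since $U^*\Pi_Q=\Pi U^*$, the invariance of $D$ gives
$$F_Q\circ h=\Phi_Q,\qquad\text{where}\quad \Phi_Q(y+r)=d_Q(y)\,w(\|r\|/\sigma_Q).\tag{2.1}$$

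We say that a function $f\ge0$ satisfies $(\mathbf H_\gamma)$ if, for some $M$ and all $a,a'$,
$$|f(a)-f(a')|\le M\|a-a'\|^\gamma,\qquad f(a)\le M(1+\|a\|)^{-\gamma}.$$
The penalty $W$ always satisfies $(\mathbf H_\gamma)$, and $(\mathbf H_1)$ implies $(\mathbf H_\gamma)$.

**Theorem 2.1.** *Suppose that $d$ satisfies $(\mathbf H_\gamma)$. For a law $Q$ with $\kappa\le1$ and $\sigma/2\le\sigma_Q\le2\sigma$, set*
$$\mathcal E(Q)=\kappa^\gamma+|\sigma_Q-\sigma|+\|d_Q-d\|_\infty .$$

1. *We have $\|F_Q-F\|_\infty\le C\,\mathcal E(Q)$, where $C$ depends only on $\beta$, $M$ and an upper bound for $\sigma+1/\sigma$.*
2. *If $d\not\equiv0$, there are $c,\kappa_0>0$, independent of $Q$, such that $\|F_Q-F\|_\infty\ge c\,\mathcal E(Q)$ whenever $\kappa\le\kappa_0$.*

No continuity of $D$ in the distribution is assumed here.

### 2.2. Rate for a generic depth

**Theorem 2.2.** *Assume (A1), (A2) and $\mathbb E\|X\|^q<\infty$ for some $q>2p$. Then*
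$$\Delta_n=O_{\mathbb P}\big(\delta_n^\gamma+\ell_n\,n^{-1/(J\vee2p)}\big),$$
*where $\ell_n=(\log n)^{1/p}$ if $J=2p$, and $\ell_n=1$ otherwise.*

*The exponent $a^*=\gamma\rho\wedge\frac1J\wedge\frac1{2p}$ is optimal for all values of $\beta,J,p$ and $q>2p$. More precisely, for every $a>a^*$ there are a similarity-invariant depth and a fixed law $P$ satisfying these assumptions such that $n^a\Delta_n\to\infty$ in probability.*

### 2.3. Minimax rate for the classical depths

For the six depths of Appendix B, the Wasserstein term disappears. Consider the following conditions, where $A\ge1$ and $u$ ranges over the unit vectors of $L$.

**(C1)** $\mathbb E\|X-m\|^q\le A$ and $\lambda_J-\lambda_{J+1}\ge1/A$.

**(C2)** $\mathbb P\big(|\langle X-m,u\rangle-t|\le s(1+\|X-m\|)\big)\le As$ for all $t\in\mathbb R$ and $s>0$.

**(C3)** Let $a_u$ and $b_u$ be the median and the median absolute deviation of $\langle X-m,u\rangle$. The density of this variable is at least $1/A$ within distance $1/A$ of $a_u$ and of $a_u+b_u$.

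Let $\mathcal M_D(q,A)$ be the class of laws satisfying:

- (C1), for the Mahalanobis and Euclidean depths;
- (C1) and (C2), for the halfspace, simplicial and spatial depths;
- (C1), (C2) and (C3), for the projection depth.

**Theorem 2.3.** *Let $D$ be one of the six depths, $\beta>0$ and $q>2$. There is $C=C(J,\beta,q,A)$ such that, for all $n\ge1$,*
$$\sup_{P\in\mathcal M_D(q,A)}\mathbb E\,\Delta_n\le C\,\delta_n^\gamma=C\,n^{-(2\beta\wedge1)\left(\frac12\wedge(1-\frac2q)\right)} .$$

The matching lower bound is local and holds for a generic depth.

**Theorem 2.4.** *Suppose that $d\not\equiv0$ satisfies $(\mathbf H_\gamma)$, that $\lambda_{J+1}>0$, and that $\mathbb E\|X\|^q<\infty$ with $q>2$. There are $c>0$ and laws $Q_n$ with bounded $q$-th moments, $m_{Q_n}\to m$ and $K_{Q_n}\to K$, such that for large $n$ every estimator $\widehat F$ based on $n$ observations satisfies*
$$\max_{Q\in\{P,Q_n\}}\mathbb E_Q\|\widehat F-F_Q\|_\infty\ge c\,\delta_n^\gamma .$$
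*Moreover, for each of the six depths and all sufficiently large $A$,*
$$\inf_{\widehat F}\ \sup_{Q\in\mathcal M_D(q,A)}\mathbb E_Q\|\widehat F-F_Q\|_\infty\asymp\delta_n^\gamma\qquad(n\to\infty).$$

### 2.4. Limit distribution of the uniform error

With four moments, the central limit theorem in Hilbert space gives a centered Gaussian limit
$$\sqrt n\,\big(m_n,\ K_n-K,\ \sigma_n/\sigma-1\big)\Rightarrow(\mathsf m,\mathsf K,\zeta).$$
Set $b=(I-\Pi)\mathsf m$. Define $G:L\to L^\perp$ by $Ge_j=(\lambda_j-K|_{L^\perp})^{-1}(I-\Pi)\mathsf Ke_j$ for $j\le J$.

**Theorem 2.5.** *Let $P\in\mathcal M_D(4,A)$.*

*(1) If $\beta<1/2$ and $D$ is any of the six depths, then $n^\beta\Delta_n\Rightarrow S_1\vee S_2$, where*
$$S_1=\sup_{y\in L}\ d(y)\Big(\frac{\|Gy+b\|}{\sigma}\Big)^{2\beta},\qquad S_2=\sup_{y\in L,\ z\in L^\perp\setminus\{0\}}|d(y+G^*z)-d(y)|\Big(\frac{\sigma}{\|z\|}\Big)^{2\beta}.$$

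*(2) Let $\beta\ge1/2$, and let $D$ be the Mahalanobis depth, or the Euclidean depth with $\mu$ atomless. Then $\sqrt n(d_n-d)$ converges weakly in the uniform norm, jointly with the variables above, to a centered Gaussian element $Z$ of $C_0(L)$. Moreover, $\sqrt n\,\Delta_n\Rightarrow\sup_{x\notin L}|\mathbb G(x)|<\infty$, where*
$$\mathbb G(y+r)=W(r)\big[Z(y)+\langle\nabla d(y),G^*r\rangle\big]-d(y)\big\langle\nabla W(r),\,Gy+b+\zeta r\big\rangle .$$

In (1), $S_1$ comes from curves at distance of order $n^{-1/2}$ from $L$, and $S_2$ from curves at distance of order $n^{1/2}$.

## 3. Illustrations

### 3.1. The regularity conditions

Put $R=1+\|X\|$ and suppose that
$$\mathbb E\big[R^2\mathbf 1\{\langle X,u\rangle\in \mathcal I\}\big]\le C|\mathcal I|\quad\text{for every interval }\mathcal I.\tag{3.1}$$
Splitting according to $2^k\le R<2^{k+1}$ gives
$$\mathbb P\big(|\langle X,u\rangle-t|\le sR\big)\le\sum_{k\ge0}4^{-k}\,C\,2^{k+2}s=8Cs .$$
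For a Gaussian process, $\mathbb E[R^2\mid\langle X,u\rangle=t]\le C(1+t^2)$ uniformly over the unit vectors of $H$ with $\langle Ku,u\rangle\ge\lambda_J/2$. So (3.1) holds uniformly over these vectors. Condition (C3) is clear. Hence every Gaussian process with $\lambda_J>\lambda_{J+1}$ belongs to all the classes $\mathcal M_D(q,A)$ for $A$ large enough.

### 3.2. Comparison with the earlier rate

| Depth | Exponent stated in [1], up to $\epsilon$ | Theorems 2.3 and 2.4 |
|---|---|---|
| Mahalanobis | $\frac\beta{1+2\beta}\wedge\frac2J$, for $\beta\le1$ | $\beta\wedge\frac12$, for all $\beta$ |
| Euclidean, projection | $\frac\beta{1+2\beta}\wedge\frac2J$, for $\beta\le\frac12$ | $\beta\wedge\frac12$, for all $\beta$ |
| Halfspace, simplicial, spatial | none, as (A2) is not established | $\beta\wedge\frac12$, for all $\beta$ |

TABLE 1. Uniform exponents on $\mathcal M_D(q,A)$ for $q>4$, with $p=2$ in [1].

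For the values $\beta=1/2$ and $J=6$ used in [1] on the Adelaide data, the rate improves from $n^{-1/4+\epsilon}$ to $n^{-1/2}$.

For a generic depth with $p=1$ and $q\ge4$, Theorem 2.2 gives the uniform exponent $\beta\wedge\frac12\wedge\frac1J$, which [1] obtains only pointwise.

Theorem 2.2 also shows that the exponent stated in [1] cannot hold in general when it exceeds $a^*$. There are two reasons. The root-$n$ behaviour of the eigenprojectors uses four moments, and the deviation bound of [6] concerns $\mathcal W_p^p$ rather than $\mathcal W_p$. Our counterexamples satisfy (A1) and (A2) at every non-Dirac law with a $p$-th moment. Dirac masses must be excluded, since imposing both conditions there forces a similarity-invariant depth to vanish identically.

## 4. Conclusion and perspectives

The uniform error of the PCD is equivalent to the displacement of the principal affine subspace, raised to the power $2\beta\wedge1$, plus the errors on the scale and on the multivariate depth. For the six classical depths, the plug-in estimator is minimax, and $\beta=1/2$ is the smallest value giving the parametric rate.

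Our exponents for these depths do not depend on $J$, but the constants do, and we have not treated a dimension growing with $n$. The limit law for $\beta\ge1/2$ also remains open for the four depths not covered by Theorem 2.5(2).

## Appendix A. Proofs of the main theorems

### A.1. Proof of Theorem 2.1

**Upper bound.** Since $|sw'(s)|\le\beta/2$,
$$\|\Phi_Q-F\|_\infty\le\|d_Q-d\|_\infty+C|\sigma_Q-\sigma|.\tag{A.1}$$
By (2.1), $\|F_Q-F\|_\infty=\|\Phi_Q-F\circ h\|_\infty$. It therefore suffices to prove
$$\|F\circ h-F\|_\infty\le C\kappa^\gamma.\tag{A.2}$$
The function $F$ is $\gamma$-Hölder, so the translation contributes at most $C\|\tau\|^\gamma$.

For the rotation, let $U_1=\Pi U|_L$ and $U_2=(I-\Pi)U|_{L^\perp}$. These operators are self-adjoint, with spectrum in $[\cos\theta,1]\subset[1/2,1]$. Hence any $f$ satisfying $(\mathbf H_\gamma)$ obeys
$$|f(U_ia)-f(a)|\le C\min\big\{(\theta^2\|a\|)^\gamma,\ \|a\|^{-\gamma}\big\}\le C\theta^\gamma.\tag{A.3}$$
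Write $U(y+r)=y'+r'$. The off-diagonal blocks of $U$ and $U^*$ have norm at most $\theta$, so
$$\|y'-U_1y\|\le\theta\|r\|,\qquad\|r-U_2r'\|\le\theta\|y'\|.$$
Now decompose
$$F(y'+r')-F(y+r)=\underbrace{[d(y')-d(y)]\,W(r)}_{T_1}+\underbrace{d(y')\,[W(r')-W(r)]}_{T_2}.\tag{A.4}$$
By (A.3) and $(\mathbf H_\gamma)$,
$$|T_1|\le C\theta^\gamma(1+\|r\|^\gamma)W(r)\le C\theta^\gamma,\qquad |T_2|\le C\theta^\gamma(1+\|y'\|^\gamma)d(y')\le C\theta^\gamma .$$
This proves (A.2).

**Lower bound.** Put $\Delta=\|F_Q-F\|_\infty$. We first show that $\Delta\ge c\kappa^\gamma$, assuming $\kappa>0$.

Choose $y_0\in L$ with $d(y_0)>0$. Moving the origin to $y_0$ replaces $\tau$ by $\tau-(I-\Pi_Q)y_0$. Since $\|(I-\Pi_Q)y_0\|\le\theta\|y_0\|$, this changes $\kappa$ by a bounded factor. For this step we may thus assume $d(0)>0$. Write $\eta=\|\tau\|$.

The functions $F$ and $F_Q$ are invariant under the respective reflections
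$$\mathcal Rx=(2\Pi-I)x,\qquad \mathcal R_Qx=(2\Pi_Q-I)x+2\tau .$$
Hence $g=\mathcal R_Q\circ\mathcal R$ satisfies $\|F\circ g-F\|_\infty\le2\Delta$. From $2\Pi_Q-I=U\mathcal RU^*$ and $\mathcal RU^*=U\mathcal R$, we get $g(x)=U^2x+2\tau$. Iterating,
$$\|F\circ g^k-F\|_\infty\le2k\Delta,\qquad g^k(x)=U^{2k}x+\tau_k,\qquad \tau_k=2\sum_{i=0}^{k-1}U^{2i}\tau.\tag{A.5}$$
Here $\|\tau_k\|\le2k\eta$ and $\|\tau_k-2k\tau\|\le2k^2\theta\eta$.

Fix $T\ge1$ such that $F(x)\le d(0)/2$ for $\|x\|\ge T$, and $d(y)\le4^{-2\beta}d(0)/2$ for $\|y\|\ge T$. Take $\kappa_0\le1/4$.

*Case $\eta\ge4T\theta$.* Let $k=\lceil T/\eta\rceil\le2T/\eta$. Then $k\theta\le1/2$, so $\|\tau_k\|\ge k\eta\ge T$. Evaluating (A.5) at $0$ gives $2k\Delta\ge d(0)/2$, hence $\Delta\ge c\eta$.

If $\beta<1/2$, take $k=1$ instead. Since $\|\Pi\tau\|=\|(\Pi-\Pi_Q)\tau\|\le\theta\eta$, we have for $\kappa_0$ small
$$2\Delta\ge F(0)-F(2\tau)\ge d(0)\big(1-w(\eta/\sigma)\big)-C(2\theta\eta)^{2\beta}\ge c\eta^{2\beta}.$$
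In both situations $\Delta\ge c\eta^\gamma\ge c\kappa^\gamma$.

*Case $\eta<4T\theta$.* Let $(u,v)$ be a principal pair with angle $\theta$, and let $k\ge1$ satisfy $\phi:=2k\theta\le1$. Then $\|\tau_k\|\le4T$. Take $x=sv$ with $s=16T/\sin\phi$, so that
$$U^{2k}x=s\cos\phi\;v-16T\,u .$$
The component of $g^k(x)$ in $L$ has norm at least $T$. Its component in $L^\perp$ has norm at least $s/2-4T\ge s/4$. Since $w(t/4)\le4^{2\beta}w(t)$, it follows that $F(g^k(x))\le F(x)/2$. By (A.5),
$$2k\Delta\ge\tfrac12d(0)\,w(s/\sigma)\ge c\,\phi^{2\beta}.$$
The choice $k=1$ gives $\Delta\ge c\theta^{2\beta}$. The choice $k=\lfloor1/(2\theta)\rfloor$ gives $\phi\ge1/2$ and $\Delta\ge c\theta$. Again $\Delta\ge c\kappa^\gamma$.

We return to the original coordinates. By (A.2), $\|\Phi_Q-F\|_\infty\le\Delta+C\kappa^\gamma\le C\Delta$. Taking $r=0$ yields $\|d_Q-d\|_\infty\le C\Delta$. Taking $y=y_0$ and $\|r\|=\sigma$ then yields $d(y_0)|w(\sigma/\sigma_Q)-w(1)|\le C\Delta$. As $|w'|$ is bounded below on $[1/2,2]$, we get $|\sigma_Q-\sigma|\le C\Delta$. ∎

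To apply the lower bound, we will use two inequalities:
$$|\langle m_Q,e_{J+1}\rangle|\le\kappa\quad\text{if }\|m_Q\|\le1,\qquad\qquad|\langle K_Qe_J,e_{J+1}\rangle|\le2\|K_Q\|\,\kappa.\tag{A.6}$$
Both follow from $\|\Pi_Q-\Pi\|\le\theta$, together with $(I-\Pi_Q)m_Q=\tau$ for the first and $(I-\Pi_Q)K_Q\Pi_Q=0$ for the second.

### A.2. Proof of Theorem 2.2

Set $\varepsilon_n=\|m_n\|+\|K_n-K\|+|\sigma_n^2-\sigma^2|$.

**Lemma A.1.** *Under (C1), $\mathbb E\varepsilon_n\le C\delta_n$ and $\kappa_n+|\sigma_n-\sigma|\le C\varepsilon_n$, with $C=C(q,A)$.*

*Proof.* Let $s=2\wedge(q/2)$. For i.i.d. Hilbert-valued $\xi_i$, symmetrization and Jensen's inequality give
$$\mathbb E\Big\|\sum_{i\le n}(\xi_i-\mathbb E\xi_i)\Big\|^s\le2^s\,\mathbb E\Big(\sum_{i\le n}\|\xi_i\|^2\Big)^{s/2}\le2^sn\,\mathbb E\|\xi_1\|^s .$$
Apply this to $\|X_i\|^2$, and to $X_i\otimes X_i$ in Hilbert-Schmidt norm. Since $1-1/s=\rho$ and $\mathbb E\|m_n\|^2=\sigma^2/n$, the first claim follows.

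The $\sin\Theta$ theorem [3] and Weyl's inequality give $\sin\theta_n\le2\|K_n-K\|/(\lambda_J-\lambda_{J+1})$. Finally, $\|\tau_n\|\le\|m_n\|$ and $\sigma^2\ge1/A$. ∎

The measure $\mu_n$ is the empirical law of the estimated scores $\widehat Y_i=\Pi U_n^*X_i$. Let $\tilde\mu_n$ be that of the true scores $Y_i=\Pi X_i$. We have
$$\|\widehat Y_i-Y_i\|\le\theta_n\|X_i\|.\tag{A.7}$$

**The rate.** Applying (A2) to small translates of $\mu$ shows that $d$ is Lipschitz. With (A1), it satisfies $(\mathbf H_\gamma)$. By (A.7), $\mathcal W_p(\mu_n,\tilde\mu_n)=O_{\mathbb P}(\delta_n)$. For $q>2p$, Theorem 1 of [6] gives
$$\mathbb E\,\mathcal W_p^p(\tilde\mu_n,\mu)\le C\ell_n^p\,n^{-p/(J\vee2p)}.$$
Thus (A2) bounds $\|d_n-d\|_\infty$, and Theorem 2.1 with Lemma A.1 gives the rate.

**Optimality.** Let $\mu_0$ be uniform on $\{\|z\|\le1\}\cup\{2\le\|z\|\le3\}\subset\mathbb R^J$. For a non-Dirac law $\nu$ with mean $\bar\nu$, let $s_\nu=\int\|z-\bar\nu\|\,d\nu$, and let $\nu^\circ$ be the image of $\nu$ under $z\mapsto(z-\bar\nu)/s_\nu$. Define
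$$D(z,\nu)=\frac{\exp(-\|z-\bar\nu\|/s_\nu)}{1+\mathcal W_p(\nu^\circ,\mu_0^\circ)} .$$
This depth is similarity-invariant because $\mu_0$ is spherically symmetric. It satisfies (A1) for every $\beta$. It satisfies (A2) because $\bar\nu$, $s_\nu$ and $\nu^\circ$ are locally Lipschitz functions of $\nu$ for $\mathcal W_p$. If $a>a^*$, one of the following three cases occurs.

*Case $a>\gamma/2$.* Take $X=N$, a centered Gaussian element with $\lambda_J>\lambda_{J+1}>0$. By Theorem 2.1 and (A.6), $\Delta_n\ge c|\langle m_n,e_{J+1}\rangle|^\gamma$ with probability tending to one. The variable $\sqrt n\langle m_n,e_{J+1}\rangle$ has a fixed nondegenerate normal law, so $n^a\Delta_n\to\infty$ in probability.

*Case $q<4$ and $a>\gamma(1-2/q)$.* Choose $q'\in(q,4)$ with $a>\gamma(1-2/q')$. Take $X=\xi N$, with $\xi$ independent of $N$ and $\mathbb P(\xi>s)=s^{-q'}$ for $s\ge1$. The variable $\langle X,e_J\rangle\langle X,e_{J+1}\rangle$ is symmetric, with tail asymptotic to a positive multiple of $s^{-q'/2}$. By the stable central limit theorem, $n^{1-2/q'}\langle K_ne_J,e_{J+1}\rangle$ converges to an atomless law, the term $m_n\otimes m_n=O_{\mathbb P}(1/n)$ being negligible. We conclude by (A.6) and Theorem 2.1.

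*Case $a>1/(J\vee2p)$.* Take $P=\mu_0$, placed on $L$. For $n>J$, almost surely $L_n=L$. Then $\sup F=1$ and $\sup F_n=1/(1+\omega_n)$, where $\omega_n=\mathcal W_p(\mu_n^\circ,\mu_0^\circ)$. Hence $\Delta_n\ge\omega_n/(1+\omega_n)$.

We use two standard obstructions, as in [6, Section 1.2]. First, $n$ balls of radius $cn^{-1/J}$ carry at most half the mass of $\mu_0^\circ$, so $\omega_n\ge cn^{-1/J}$. Second, with probability tending to one, the inner part of each standardized measure is at distance at least $c$ from the outer part of the other. On that event, $\omega_n^p\ge c|(\mu_n-\mu_0)\{\|z\|\le1\}|$, and this binomial fluctuation has exact order $n^{-1/2}$ in probability. Thus $n^a\Delta_n\to\infty$ in probability. ∎

When $H=\mathbb L^2[0,1]$, these examples can be placed in the span of $J+1$ continuous functions. Their covariance kernels are then continuous, as required in [1].

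### A.3. Proof of Theorem 2.3

We associate with each depth a pseudo-distance $\varrho$ between laws on $L$:

- Mahalanobis: $\varrho(\nu,\mu)=\|\bar\nu-\bar\mu\|+\|\Sigma_\nu-\Sigma_\mu\|$, where $\Sigma$ denotes the covariance;
- Euclidean: $\varrho(\nu,\mu)=\sup_y\big|\int\|y-z\|\,(\nu-\mu)(dz)\big|$;
- the other four: $\varrho(\nu,\mu)=\sup_E|\nu(E)-\mu(E)|$, over intersections $E$ of at most $N_J=2^J+2J$ closed halfspaces.

Let $S(z)=z/\|z\|$, with $S(0)=0$, and let $du$ be the uniform probability on the unit sphere of $L$. Rotation invariance gives a constant $c_J$ such that
$$\|z\|=c_J\int|\langle z,u\rangle|\,du,\qquad S(z)=c_J\int\operatorname{sign}\langle z,u\rangle\,u\,du.\tag{A.8}$$

In this subsection, constants depend only on $J,\beta,q,A$. The next lemma collects classical finite-dimensional arguments (compare [5, 9, 14]).

**Lemma A.2.** *If $P\in\mathcal M_D(q,A)$, then $\|D(\cdot,\nu)-d\|_\infty\le C\varrho(\nu,\mu)$, and $d$ satisfies $(\mathbf H_1)$ with $M\le C$.*

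*Proof.* All six depths take values in $[0,1]$, so we may assume that $\varrho=\varrho(\nu,\mu)$ is small. Translating $\mu$ by $z$ moves it by at most $C\|z\|$ for $\varrho$, by (C2) in the third case. The first claim therefore implies that $d$ is Lipschitz. It remains to check the first claim and the bound $d(y)\le C/\|y\|$.

*Mahalanobis.* We have $A^{-1}I\le\Sigma_\mu\le\sigma^2I$. This gives the decay and the Lipschitz dependence on the mean. The quadratic forms of $\Sigma_\nu^{-1}$ and $\Sigma_\mu^{-1}$ have ratio $1+O(\varrho)$, and $|(1+as)^{-1}-(1+s)^{-1}|\le|\log a|$ for $a>0$, $s\ge0$.

*Euclidean.* The first claim is immediate, and $\mathbb E\|y-Y\|\ge\|y\|$.

*Halfspace.* The first claim is immediate, and $d(y)\le\mathbb P(\|Y\|\ge\|y\|)\le\sigma/\|y\|$.

*Simplicial.* Fix $y,z_1,\dots,z_J$. The set of $z$ such that $y\in\operatorname{conv}(z,z_1,\dots,z_J)$ is either $L$ or $y+\operatorname{cone}(y-z_1,\dots,y-z_J)$. This cone has at most $2^J$ facets within its span, so the set is an intersection of at most $N_J$ closed halfspaces. Replacing $\mu$ by $\nu$ one vertex at a time gives the bound $(J+1)\varrho$. A simplex containing $y$ has a vertex of norm at least $\|y\|$, so $d(y)\le(J+1)\sigma/\|y\|$.

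*Spatial.* Formula (A.8) gives the bound $2c_J\varrho$. For $y\ne0$, $d(y)\le\mathbb E\|S(y)-S(y-Y)\|\le2\sigma/\|y\|$.

*Projection.* Markov's inequality gives $|a_u|+b_u\le C$, and (C2) gives $b_u\ge1/(2A)$. By (C3) at $a_u$, we have $|a_u(\nu)-a_u|\le C\varrho$. By (C2), the distribution functions of the absolute deviations from the respective medians then differ by at most $C\varrho$. By (C3) at $a_u+b_u$, it follows that $|b_u(\nu)-b_u|\le C\varrho$. The map $(a,b)\mapsto b/(b+|s-a|)$ is Lipschitz on $\{b\ge1/(4A)\}$, uniformly in $s$, which proves the first claim. Taking $u=S(y)$ gives the decay. ∎

The estimated scores are dependent, and halfspaces of $H$ need not form a Vapnik-Chervonenkis (VC) class. We handle both points by treating $\|X\|$ as one additional coordinate.

**Lemma A.3.** *If $P\in\mathcal M_D(q,A)$, there is $V_n\ge0$ with $\mathbb EV_n\le Cn^{-1/2}$ such that $\varrho(\mu_n,\mu)\le C\varepsilon_n+V_n$ on $\{\varepsilon_n\le1\}$.*

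*Proof.* The mean and covariance of $\mu_n$ are $\Pi U_n^*m_n$ and $\Pi U_n^*K_nU_n\Pi$. Since $\|U_n-I\|\le\theta_n$, this settles the Mahalanobis case with $V_n=0$.

In the Euclidean case, (A.7) gives $\varrho(\mu_n,\tilde\mu_n)\le\theta_n(\sigma_n+\|m_n\|)\le C\varepsilon_n$. By (A.8) and integration by parts,
$$V_n:=\varrho(\tilde\mu_n,\mu)\le c_J\iint\big|(\tilde\mu_n-\mu)\{\langle\cdot,u\rangle\le s\}\big|\,ds\,du .$$
Hence $\mathbb EV_n\le2c_Jn^{-1/2}\int_0^\infty\mathbb P(\|X\|\ge s)^{1/2}ds\le Cn^{-1/2}$, because $q>2$.

In the remaining cases, let $E=\bigcap_{k\le N_J}\{y\in L:\langle y,u_k\rangle\le t_k\}$, with unit vectors $u_k\in L$. For $s\in\mathbb R$, set
$$E^s=\{x\in H:\ \langle x,u_k\rangle\le t_k+s\|x\|\ \text{ for all }k\}.$$
By (A.7), $P_n(E^{-\theta_n})\le\mu_n(E)\le P_n(E^{\theta_n})$. By (C2), $|P(E^s)-\mu(E)|\le N_JA|s|$.

Each $E^s$ is the preimage, under the fixed map $x\mapsto(\Pi x,\|x\|)$, of an intersection of $N_J$ halfspaces of $\mathbb R^{J+1}$. These sets therefore form a VC class whose dimension $v$ is bounded in terms of $J$. For such a class, the expected uniform deviation of $P_n$ from $P$ is at most $C\sqrt{v/n}$ [12, Theorems 2.6.4 and 2.14.1]. We may thus take $V_n=\sup_{E,s}|(P_n-P)(E^s)|$. ∎

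**End of the proof.** When $\varepsilon_n+V_n$ is below a small constant, Theorem 2.1 and Lemmas A.1–A.3 give $\Delta_n\le C(\varepsilon_n+V_n)^\gamma$. Otherwise, the same inequality holds because $\Delta_n\le1$. Jensen's inequality gives $\mathbb E\Delta_n\le C\delta_n^\gamma$. ∎

### A.4. Proof of Theorem 2.4

We use Le Cam's two-point method.

If $q\ge4$, let
$$dQ_n=\Big(1+\frac{\psi}{2\sqrt n}\Big)dP,\qquad\psi(x)=\tfrac12\big(\operatorname{sign}\langle x,e_{J+1}\rangle-\mathbb E\operatorname{sign}\langle X,e_{J+1}\rangle\big).$$
As $|\psi|\le1$, the $\chi^2$-divergence of $Q_n^{\otimes n}$ from $P^{\otimes n}$ is at most $e^{1/4}-1<1$. Their total variation distance is therefore at most $1/2$. Moreover,
$$\langle m_{Q_n},e_{J+1}\rangle=\frac{\mathbb E|\langle X,e_{J+1}\rangle|}{4\sqrt n}\ge c\delta_n .$$

If $q<4$, we add a rare outlier, as in the lower bounds for mean estimation of [4]. Let $e=e_J+e_{J+1}$, and let $Q_n$ be the law of $X'=X+n^{1/q}\xi e$. Here $\xi$ is independent of $X$, takes each of the values $\pm1$ with probability $1/(4n)$, and is $0$ otherwise. The total variation distance between the product laws is again at most $1/2$. We have $m_{Q_n}=0$ and $K_{Q_n}=K+\frac12\delta_n\,e\otimes e$, so $\langle K_{Q_n}e_J,e_{J+1}\rangle=\delta_n/2$.

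In both cases the $q$-th moments are bounded, and the mean, covariance and total variance converge to those of $P$. Hence $\kappa\to0$, while $\kappa\ge c\delta_n$ by (A.6). Theorem 2.1 gives $\|F_{Q_n}-F\|_\infty\ge c\delta_n^\gamma$ for large $n$. Integrating the triangle inequality against $P^{\otimes n}\wedge Q_n^{\otimes n}$ yields
$$\mathbb E_P\|\widehat F-F\|_\infty+\mathbb E_{Q_n}\|\widehat F-F_{Q_n}\|_\infty\ge\tfrac12\|F_{Q_n}-F\|_\infty .$$
This proves the first assertion.

For the second, fix a centered Gaussian $P$ with $\lambda_J>\lambda_{J+1}>0$. For all six depths, $d(0)>0$ and Lemma A.2 applies. By Theorem 2.3, it remains to check that $Q_n\in\mathcal M_D(q,A)$ for a fixed $A$ and all large $n$.

Condition (C1) follows from the above. For large $n$, every unit vector $u\in L_{Q_n}$ satisfies $\langle Ku,u\rangle\ge\lambda_J/2$, so the bound of Section 3.1 applies to it under $P$.

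For the first family, (C2) follows from $Q_n\le2P$ and $1+\|x-m_{Q_n}\|\le2(1+\|x\|)$. For the second, $1+\|X'\|\le3n^{1/q}(1+\|X\|)$ on $\{\xi\ne0\}$. Conditioning on $\xi$ then bounds the probability in (C2) by $Cs(1+n^{1/q-1})$.

Finally, (C3) holds because $Q_n\ge P/2$, while the medians and median absolute deviations stay bounded. ∎

### A.5. Proof of Theorem 2.5

Write $t=n^{-1/2}$.

**Step 1: the rigid motion.** By Lemma A.1, $\kappa_n=O_{\mathbb P}(t)$. Hence
$$U_n^*K_nU_n=K_n+K\Omega_n-\Omega_nK+O_{\mathbb P}(t^2).\tag{A.9}$$
The left-hand side leaves $L$ invariant. Applying (A.9) to $e_j$, $j\le J$, and projecting onto $L^\perp$ gives
$$(\lambda_j-K)B_ne_j=(I-\Pi)(K_n-K)e_j+O_{\mathbb P}(t^2).$$
Also $\tau_n=(I-\Pi)m_n+O_{\mathbb P}(t^2)$. Extending $G$ by $0$ on $L^\perp$, we obtain
$$t^{-1}\big(B_n,\ \tau_n,\ \sigma_n/\sigma-1\big)\Rightarrow(G,b,\zeta).\tag{A.10}$$
By the extended continuous mapping theorem [12, Theorem 1.11.1], it suffices in Steps 2 and 4 to treat deterministic sequences whose rescaled versions converge in norm.

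**Step 2: proof of (1).** Here $\gamma=2\beta<1$. By (A.1) and Lemmas A.1–A.3, $\|\Phi_n-F\|_\infty=O_{\mathbb P}(t)$. We must therefore show that $t^{-\gamma}\|F\circ h_n-F\|_\infty\to S_1\vee S_2$.

Write $h_n(y+r)=y'+r'$, and put $\tilde y=U_1y$ and $\tilde r=U_2r'$, where $U_1,U_2$ are the diagonal blocks of $U_n$. Expanding $h_n$ and its inverse gives, uniformly,
$$y'=\tilde y-tG^*r+o(t)(1+\|r\|),\qquad r=\tilde r-t(Gy'+b)+o(t)(1+\|y'\|).\tag{A.11}$$
Since $d$ satisfies $(\mathbf H_1)$, the bound (A.3) with exponent $1$ gives $d(\tilde y)=d(y)+O(t)$. Since $sw'(s)$ is bounded, $W(\tilde r)=W(r')+O(t^2)$. Using $(\mathbf H_\gamma)$ for $d$ and $W$, the terms of (A.4) become, uniformly,
$$T_1=\big[d(\tilde y-tG^*r)-d(\tilde y)\big]W(r)+o(t^\gamma),$$
$$T_2=d(y')\big[W(\tilde r)-W(\tilde r-t(Gy'+b))\big]+o(t^\gamma).$$
Each of the pairs $(\tilde y,r)$ and $(y',\tilde r)$ ranges over all of $L\times L^\perp$.

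With $z=-tr\ne0$, we have $t^{-\gamma}W(z/t)\uparrow(\sigma/\|z\|)^\gamma$ as $t\downarrow0$. Thus $t^{-\gamma}\sup|T_1|\to S_2$. Next, $|W(a)-W(a-tz)|\le(t\|z\|/\sigma)^\gamma$, with asymptotic equality for $a=0$ and fixed $z$. Thus $t^{-\gamma}\sup|T_2|\to S_1$.

Finally, the two terms are never large together. If $\|r\|\le1$, then (A.11) gives $T_1=O(t)$. If $\|r\|>1$, then $|W(\tilde r)-W(r)|\le C\|\tilde r-r\|$, because $w$ is bounded and is Lipschitz away from $0$. In that case $|T_2|\le Ct(1+\|y'\|)d(y')=O(t)$. Consequently,
$$\sup|T_1+T_2|=\sup|T_1|\vee\sup|T_2|+O(t),$$
which proves (1).

**Step 3: the process $Z$.** By (A.9), the mean and covariance of $\mu_n$ are $\Pi m_n$ and $\Pi K_n\Pi$, up to $O_{\mathbb P}(t^2)$. The Mahalanobis depth is a differentiable $C_0(L)$-valued function of these parameters, since its first and second derivatives in them are locally uniformly $O((1+\|y\|)^{-2})$. The delta method gives the joint convergence to $Z$.

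For the Euclidean depth, put $\Lambda(y)=\mathbb E\|y-Y\|$ and $\Lambda_n(y)=\frac1n\sum_i\|y-\widehat Y_i\|$. We have $\widehat Y_i=Y_i+B_n^*X_i+O(\theta_n^2\|X_i\|)$, and for all vectors $a,z$,
$$0\le\|a-z\|-\|a\|+\langle S(a),z\rangle\le2\|z\|\min(1,\|z\|/\|a\|).$$
Splitting according to whether $\|y-Y_i\|\le\epsilon$ gives
$$\Lambda_n(y)=P_n\|y-Y\|-P_n\langle S(y-Y),B_n^*X\rangle+R_n(y),$$
where, for each $\epsilon>0$,
$$\|R_n\|_\infty\le O_{\mathbb P}(t)\,\sup_y\tilde\mu_n\{\|\cdot-y\|\le\epsilon\}^{1/2}+O_{\mathbb P}(t^2)(1+1/\epsilon).$$
Balls form a Glivenko-Cantelli class, and $\sup_y\mu\{\|\cdot-y\|\le\epsilon\}\to0$ as $\epsilon\to0$ because $\mu$ is atomless. Hence $\|R_n\|_\infty=o_{\mathbb P}(t)$.

Next, $\sup_y\|(P_n-P)[S(y-Y)\otimes X]\|\to0$ in probability. To see this, approximate the factor $X$ in $L^1$ by a simple function. Then (A.8) reduces the claim to the Glivenko-Cantelli property of halfspaces in the variable $Y$, intersected with fixed events.

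The functions $z\mapsto\|y-z\|-\|y\|$ have envelope $\|z\|$. Their subgraphs are unions of two sets defined by polynomial inequalities of degree at most two. They thus form a VC-subgraph class with square-integrable envelope, which is Donsker [12, Theorems 2.5.2 and 2.6.7].

Tightness and the finite-dimensional central limit theorem now show that $t^{-1}(\Lambda_n-\Lambda)$ converges, jointly with (A.10), to a bounded centered Gaussian process $\Gamma$. Its paths are continuous, because the class is $L^2$-continuous in $y$ and $y\mapsto\mathbb E[S(y-Y)\otimes X]$ is continuous. Since $d_n-d=-d\,d_n(\Lambda_n-\Lambda)$, we obtain $Z=-d^2\Gamma\in C_0(L)$.

For both depths, $d$ is continuously differentiable.

**Step 4: proof of (2).** Now $\gamma=1$, and we may assume that (A.10) and $t^{-1}(d_n-d)\to Z$ hold in norm. The function $s\mapsto w(e^s)$ has a bounded second derivative, and $\langle\nabla W(r),r\rangle=-2\beta W(r)(1-W(r))$. Hence $t^{-1}(\Phi_n-F)$ converges uniformly to
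$$\Psi(y+r)=Z(y)W(r)+2\beta\zeta\,d(y)W(r)(1-W(r)).$$
The function $\Psi$ is uniformly continuous and vanishes as $\|y+r\|\to\infty$. For $x\notin L$,
$$\mathbb G(x)=\Psi(x)-\langle\nabla F(x),(G-G^*)x+b\rangle .$$

The quantities $\nabla d$, $\nabla W$, $\|y\|d(y)$ and $\|r\|W(r)$ are bounded. So for every operator $B:L\to L^\perp$ and every $\tau\in H$,
$$\sup_{x\notin L}\big|\langle\nabla F(x),(B-B^*)x+\tau\rangle\big|\le C(\|B\|+\|\tau\|).\tag{A.12}$$
In particular, $\mathbb G$ is bounded.

Fix $x\notin L$ and consider the path $x_s=e^{s\Omega_n}x+s\tau_n$, $s\in[0,1]$, from $x$ to $h_n(x)$. The function $s\mapsto\|(I-\Pi)x_s\|^2$ is analytic and nonzero at $0$, so the path meets $L$ for finitely many $s$ at most. As $F$ is Lipschitz,
$$F(h_n(x))-F(x)=\int_0^1\big\langle\nabla F(x_s),\ \Omega_nx_s+\tau_n-s\Omega_n\tau_n\big\rangle\,ds .$$
Moreover, $\|x_s-x\|\le\theta_n\|x\|+\|\tau_n\|$ and $\big|\|x_s\|-\|x\|\big|\le\|\tau_n\|$. Therefore $\Psi(x_s)-\Psi(x)\to0$ uniformly in $x$ and $s$. With (A.12), this gives, uniformly in $x\notin L$,
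$$\Psi(x)-t^{-1}\big(F(h_n(x))-F(x)\big)=\int_0^1\mathbb G(x_s)\,ds+o(1).$$

The left-hand side is continuous on $H$, and by (2.1) its uniform norm is $t^{-1}\Delta_n+o(1)$. Since $H\setminus L$ is dense, $\limsup t^{-1}\Delta_n\le\sup|\mathbb G|$. For each fixed $x\notin L$, the right-hand side tends to $\mathbb G(x)$, so $\liminf t^{-1}\Delta_n\ge\sup|\mathbb G|$. ∎

## Appendix B. The six multivariate depths

Let $V,V_0,\dots,V_J$ be independent with law $\nu$, mean $\bar\nu$ and covariance $\Sigma_\nu$. Infima are over unit vectors $u$.

- *Mahalanobis depth.* $D(y,\nu)=\big(1+\langle\Sigma_\nu^{-1}(y-\bar\nu),y-\bar\nu\rangle\big)^{-1}$.
- *Euclidean ($\mathbb L^2$) depth.* $D(y,\nu)=(1+\mathbb E\|y-V\|)^{-1}$.
- *Halfspace depth.* $D(y,\nu)=\inf_u\mathbb P(\langle V-y,u\rangle\ge0)$.
- *Simplicial depth.* $D(y,\nu)=\mathbb P\big(y\in\operatorname{conv}(V_0,\dots,V_J)\big)$.
- *Spatial depth.* $D(y,\nu)=1-\big\|\mathbb E\big[(y-V)/\|y-V\|\big]\big\|$, with $0/0=0$.
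- *Projection depth.* $D(y,\nu)=\inf_u\dfrac{b_u(\nu)}{b_u(\nu)+|\langle y,u\rangle-a_u(\nu)|}$, where $a_u(\nu)$ and $b_u(\nu)$ are the median and the median absolute deviation of $\langle V,u\rangle$. A non-unique median is taken at the midpoint of the median interval.
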